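\documentclass[a4paper,reqno,oneside]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Clust}{\mathfrak{C}}
\newcommand{\Rset}{\mathfrak{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A uniqueness theorem for giant communities in random hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A method for community detection should not divide a graph that has no communities. We show that two axioms from the classification theory of Carlsson and Mémoli and of Agdur, excisiveness and functoriality, are enough to guarantee this at the macroscopic scale.

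Every non-overlapping clustering scheme with these two properties finds, with high probability, at most one part of linear size in $G(n,p)$. The bound is uniform in the scheme and in $p$, so it holds at every critical point. The same is true in random hypergraphs, and inside each block of any block model. For schemes with arbitrary overlaps, the parts of linear size cannot be sorted into two classes that have only $o(n)$ vertices in common. Neither axiom can be dropped.

We also determine how large spurious parts can be. The $r$th largest part of a non-overlapping scheme exceeds $\lambda (n/r)^{2/3}$ with probability at most $1/r+O(\lambda^{-3/4})$. In this sense, and up to a constant factor, the worst case over all schemes and all edge probabilities is given by the connected components of the critical Erdős--Rényi graph.
\end{abstract}

\section{Introduction}

Anyone who runs a community detection method on a network has to ask whether the output means anything. The most basic test is to run the method on pure noise, such as the Erdős--Rényi graph $G(n,p)$. If it finds two large communities there, then finding two large communities in real data is weak evidence.

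Methods that optimise a quality function can do badly on this test. Guimerà, Sales-Pardo and Amaral~\cite{GSA} observed that random graphs have partitions of high modularity. McDiarmid and Skerman~\cite{MS} proved that, for $1/n\le p\le 0.99$, the modularity of $G(n,p)$ has order $(np)^{-1/2}$, and that a partition into two halves already achieves this order. So modularity prefers cutting noise in half to leaving it whole. For an empirical study of overfitting across many methods, see~\cite{GHC}.

Another approach starts from axioms and asks which methods satisfy them. Carlsson and Mémoli~\cite{CM} did this for metric spaces, and Agdur~\cite{Agdur} extended their theory to overlapping clusterings of hypergraphs. Other systems of axioms for graphs appear in~\cite{LM,WW}. We use the two axioms of~\cite{Agdur}:
\begin{enumerate}
\item A scheme is \emph{functorial} if vertices that share a part continue to do so when the graph is enlarged.
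\item A scheme is \emph{excisive} if each part is still a part when everything outside it is deleted.
\end{enumerate}
Agdur proved that these schemes are, up to isomorphism, the \emph{representable} ones, which build their parts out of copies of graphs from a fixed set $\Rset$. This is a very large class, since $\Rset$ may be any set of hypergraphs. The classification describes the form of such a scheme, but leaves open whether its output can be trusted. We show that it passes the test above.

For particular notions of community, this is the familiar problem of uniqueness of the giant component. For connected components it goes back to Erdős and Rényi~\cite{ER}, and the scale $n^{2/3}$ of the critical components was analysed by Bollobás~\cite{Bol}, Łuczak~\cite{Luc} and Aldous~\cite{Ald}. Bollobás and Riordan~\cite{BR} proved uniqueness for clique percolation, with size measured by the number of cliques. For bond percolation on other finite graphs, see Alon, Benjamini and Stacey~\cite{ABS} and Easo and Hutchcroft~\cite{EH}. On lattices there are results for rigid and entangled components, surveyed in~\cite{HJ}, and for a class of monotone dependent models~\cite{PS}.

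These results treat one notion of connectivity at a time, and several exclude the critical point. Their proofs typically use some way of joining two large clusters by a small change to the graph. A general scheme offers no such operation. Its parts may fall apart completely when any one vertex is removed, and $\Rset$ may be chosen to put the given $n$ and $p$ exactly at a discontinuous transition. We know of no earlier uniqueness theorem that follows from clustering axioms alone.

We work with an arbitrary random hypergraph with independent edges. A \emph{block} is a set $W$ of vertices that can be permuted freely without changing the edge probabilities. Examples are the whole vertex set of $G(n,p)$ and any one block of a stochastic block model. We write $L_r$ for the $r$th largest of the numbers $|A\cap W|$, where $A$ runs over the parts. We say that $W$ is \emph{$(s,k)$-split} if the parts with at least $s$ vertices in $W$ can be sorted into two nonempty classes whose unions share fewer than $k$ vertices of $W$.

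\begin{theorem}[Main results]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\Clust$ be an excisive and functorial clustering scheme, let $G$ be a random hypergraph with independent edges, let $W$ be a block of $n\ge2$ vertices, and let $0<\varepsilon\le 1/2$.
\begin{enumerate}
\item[(a)] If $\Clust$ is non-overlapping, then
\[
\Prob(L_2\ge\varepsilon n)\le C\,\frac{\log(1/\varepsilon)}{\log n}.
\]
\item[(b)] If $\Clust$ is non-overlapping, then for every integer $r\ge1$ and every $\lambda\ge1$,
\[
\Prob\big(L_r\ge\lambda (n/r)^{2/3}\big)\le\frac1r+C\lambda^{-3/4}.
\]
\item[(c)] With no assumption on overlaps, for every $1\le k<n$,
\[
\Prob\big(W\text{ is }(\varepsilon n,k)\text{-split}\big)\le C\,\frac{\log(1/\varepsilon)}{\log(n/k)}.
\]
If $\varepsilon n\ge\lambda k^{1/3}n^{2/3}$ with $\lambda\geq 1$, this probability is also at most $1/2+C\lambda^{-3/5}$.
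\end{enumerate}
\end{theorem}

Part (a) says that the giant part is unique, and that $L_2<n^{1-\eta}$ with probability at least $1-C\eta$. It follows that such a scheme does not overestimate the number of macroscopic communities in a block model (Corollary~\ref{cor:sbm}).

The order $(n/r)^{2/3}$ in (b) is optimal, since the connected components of $G(n,1/n)$ attain it (Proposition~\ref{prop:sharp}). So the exponent $2/3$ of the critical random graph bounds every excisive and functorial non-overlapping scheme, at every edge density. For $r=2$, part (b) gives $L_2=O(n^{2/3})$ only with probability close to $1/2$. We do not know whether the term $1/r$ is needed for $r\ge2$.

The proof reveals the vertices one at a time and asks how long ago large parts first appeared. An \emph{old} part has had time to absorb its rivals, which takes about $(n/s)^2$ steps for parts of size $s$. On the other hand, if there are two parts of size $s$, then deleting one leaves the other, and this is evidence that large parts typically appear at least $s$ steps before the end. The two times are equal when $s=n^{2/3}$.

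This plan is an axiomatic version of the classical combination of sprinkling and duality~\cite{ER,Bol,Luc}. It is also close in spirit to the argument of Easo and Hutchcroft~\cite{EH}, who show that a second giant would have to be fragile and then examine its complement. Our main new tools, Lemmas~\ref{lem:attract} and~\ref{lem:absorb}, take the place of sprinkling and need no information about how parts merge.

\section{Preliminaries}

We use three standard inequalities: those of Harris and of van den Berg and Kesten, and a tail bound for sampling without replacement. They are stated in Appendix~\ref{app:tools}.

\paragraph*{List of notation}
\begin{enumerate}
\item We write $[t]=\{1,\dots,t\}$, with $[0]=\emptyset$. Logarithms are natural.
\item Parts and other vertex sets are capital Roman letters, since $p$ and $q$ are needed for probabilities.
\item Events are calligraphic letters. Clustering schemes and representing sets are Fraktur letters, as in~\cite{Agdur}.
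\item The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.
\end{enumerate}

\section{Definitions of our terms}

We first recall the setting of~\cite{Agdur}. We will not need repeated edges.

\begin{definition}
A \emph{graph} is a finite hypergraph, and it is \emph{simple} if every edge has two vertices. A \emph{morphism} $f:G\to H$ is an injection $V(G)\to V(H)$ under which the image of each edge is an edge. For $S\subseteq V(G)$, the \emph{restriction} $G|_S$ has vertex set $S$ and all edges of $G$ contained in $S$.
\end{definition}

\begin{definition}
A \emph{clustering scheme} $\Clust$ assigns to each graph $G$ a set $\Clust(G)$ of subsets of $V(G)$, called \emph{parts}. The scheme is
\begin{enumerate}
\item \emph{functorial} if, for each morphism $f:G\to H$ and each $A\in\Clust(G)$, the set $f(A)$ is contained in a part of $\Clust(H)$;
\item \emph{excisive} if $A\in\Clust(G)$ implies $A\in\Clust(G|_A)$;
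\item \emph{non-overlapping} if distinct parts are always disjoint.
\end{enumerate}
\end{definition}

When the random graph under study is simple, the scheme need only be defined on simple graphs.

\begin{example}
The representable scheme $\Pi_{\Rset,k}$ links two copies of graphs from $\Rset$ when they share at least $k$ vertices. Its parts are the vertex sets covered by the resulting classes of copies. It is excisive and functorial, and it is non-overlapping when $k=1$~\cite{Agdur}. Clique percolation is a special case.

The components of the $k$-core, and the maximal $k$-edge-connected subgraphs, also give non-overlapping schemes satisfying both axioms. The maximal $k$-connected subgraphs give an overlapping one.
\end{example}

\begin{definition}
A \emph{random graph with independent edges} on a finite set $V$ contains each nonempty $e\subseteq V$ as an edge independently, with some probability $p_e$. A set $W\subseteq V$ is a \emph{block} if $p_e$ depends only on $|e\cap W|$ and $e\setminus W$.
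\end{definition}

No assumption is made on the rest of the graph, which may for instance be deterministic. Every subset of a block is a block. The numbers $L_r$ and the property of being split are as in the introduction, with $L_r=0$ if there are fewer than $r$ parts.

The next definition keeps only the features of this setting that the proofs use.

\begin{definition}\label{def:system}
A \emph{cohesion system} on $[n]$ consists of the following data.
\begin{enumerate}
\item Independent random bits $\xi_{T,i}$, where $T\subseteq[n]$ is nonempty and $i$ runs over a finite set depending only on $|T|$. The law of $\xi_{T,i}$ depends only on $|T|$ and $i$. We call $T$ the \emph{support} of this bit, and say that the bit is \emph{inside} $U$ if $T\subseteq U$.
\item For each nonempty $T\subseteq[n]$, an increasing event ``$T$ is \emph{cohesive}'', determined by the bits inside $T$.
\end{enumerate}
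We require symmetry: for every permutation $\pi$ of $[n]$, the set $T$ is cohesive for $\xi$ if and only if $\pi T$ is cohesive for $\pi\xi$, where $(\pi\xi)_{\pi T,i}=\xi_{T,i}$. We write $\F_t$ for the $\sigma$-algebra generated by the bits inside $[t]$.
\end{definition}

\begin{definition}
The \emph{components} of $U\subseteq[n]$ are the classes of the finest partition of $U$ in which every cohesive subset of $U$ lies within one class. A set is \emph{connected} if it has exactly one component. A set $U$ is \emph{closed} if no cohesive set meets both $U$ and $[n]\setminus U$.
\end{definition}

Every component of a set is connected, and the components of $[n]$ are exactly the sets that are both connected and closed. The event that $U$ is connected is increasing and is determined by the bits inside $U$. The event that $U$ is closed is decreasing.

\begin{lemma}\label{lem:reduction}
Let $\Clust$ be excisive and functorial, and let $W$ be a block of a random graph $G$ with independent edges on $V$. Call $S\subseteq V$ a \emph{community} if $S\in\Clust(G|_S)$.
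\begin{enumerate}
\item Every part of $\Clust(G)$ is a community, and every community is contained in a part.
\item Let $\mathbf S$ be a family of subsets of $V$ that is invariant under permutations of $W$. Declare a nonempty $T\subseteq W$ cohesive if $T=S\cap W$ for some community $S\in\mathbf S$. Conditionally on the edges disjoint from $W$, this defines a cohesion system on $W$.
\item If $\Clust$ is non-overlapping and $\mathbf S=2^V$, then every nonempty set $A\cap W$ with $A\in\Clust(G)$ is a component of $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts are communities by excisiveness. A community $S$ lies in a part by functoriality, applied to the inclusion $G|_S\to G$.

For the second statement, take as bits the indicators of the edges $e$ that meet $W$ and have $p_e>0$, with support $e\cap W$ and label $i=e\setminus W$. If $H\to H'$ is a morphism that is bijective on vertices and $V(H)\in\Clust(H)$, then functoriality gives $V(H')\in\Clust(H')$. So being a community is preserved by adding edges and by relabelling vertices. This gives monotonicity and symmetry. Finally, whether $S$ is a community depends only on $G|_S$, and each possible edge of $G|_S$ is either disjoint from $W$ or corresponds to a bit inside $S\cap W$.

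For the third statement, $A\cap W$ is cohesive because $A$ is a community. It is closed because any community that meets $A$ lies in a part that meets $A$, and this part must be $A$.
\end{proof}

\begin{remark}
Cohesion systems also cover null models with unequal degrees. Give the vertices independent and identically distributed weights taking finitely many values, and let the probability of each edge be a symmetric increasing function of the weights of its vertices. A random variable with finitely many values is an increasing function of finitely many independent bits. Each edge indicator can therefore be written as an increasing function of bits inside that edge, and the proof above applies. So Theorem~\ref{thm:main} holds for such Chung--Lu models as well.
\end{remark}

\section{The age of large components}\label{sec:age}

Throughout this section we fix a cohesion system on $[n]$ and a real number $s\ge2$.

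\begin{definition}
A set is \emph{large} if it has at least $s$ vertices. Let $N=N_s$ be the number of large components of $[n]$, and let $M$ be their total size. For $U\subseteq[n]$, let $\nu(U)$ be the maximum number of pairwise disjoint large connected subsets of $U$. For an integer $\ell\ge1$, the \emph{age} $\alpha_\ell$ is the largest $m\in\{0,\dots,n\}$ with $\nu([n-m])\ge\ell$, or $-1$ if there is no such $m$.
\end{definition}

The variables $\nu(U)$ and $\alpha_\ell$ are increasing functions of the bits. So is $M$, since it counts the vertices that lie in some large connected set. The variable $N$ is not monotone in general.

Our aim is to show that large components rarely coexist when the age is high.

\begin{prop}\label{prop:old}
For every integer $\ell\ge1$ and all real $a,\mu>0$,
\[
\Prob(N\ge2\ell,\ \alpha_\ell\ge a,\ M\le\mu)\le\frac{6\mu}{\ell s}\exp\Big(-\frac{a\ell s^2}{64n^2}\Big).
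\]
\end{prop}

We need two lemmas. For $R\subseteq[t]$, let $K_t(R)$ be the union of the components of $[t]$ that meet $R$. For $t<n$, put
\[
q_t(R)=\Prob\big(t+1\in K_{t+1}(R)\,\big|\,\F_t\big).
\]
At any one time, $q_t(R)$ may vanish even though $K_t(R)$ is large. The first lemma shows that this cannot go on for long. We count the vertices that join on arrival in two ways, once forwards in time and once backwards.

\begin{lemma}\label{lem:attract}
Let $\ell,m,t_0$ be positive integers with $t_0+m\le n$, and put $q=\ell s/(8n)$. Let $\mathcal A$ be the event that $\nu([t_0])\ge\ell$, while $q_t(R)<q$ for every $\ell$-element set $R\subseteq[t_0]$ and every $t_0\le t<t_0+m$. Then
\[
\Prob(\mathcal A)\le\Big(\frac{en}{\ell s}\,e^{-ms/(16n)}\Big)^{\ell}.
\]
\end{lemma}

\begin{proof}
Fix an $\ell$-element set $R\subseteq[t_0]$. For $t_0<t\le t_0+m$, put
\[
D_t=\ind\{t\in K_t(R)\},\qquad \rho_t=\frac{|K_t(R)|-\ell}{t-\ell}.
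\]
Taking products over these $t$, define
\[
X=\prod_t 2^{D_t}e^{-q_{t-1}(R)},\qquad Y=\prod_t2^{-D_t}e^{\rho_t/2}.
\]
Since $\E[2^{D_t}\mid\F_{t-1}]=1+q_{t-1}(R)\le e^{q_{t-1}(R)}$, we have $\E X\le1$.

To bound $\E Y$, let $\mathcal H_t$ be the $\sigma$-algebra generated by the $\rho_u$ with $u\ge t$ and the $D_u$ with $u>t$. For $v\in[t]\setminus R$, exchanging $v$ and $t$ preserves the law of the bits and leaves all of these variables unchanged. Hence $\Prob(v\in K_t(R)\mid\mathcal H_t)$ is the same for all such $v$. Averaging over $v$ gives $\Prob(D_t=1\mid\mathcal H_t)=\rho_t$, and so
\[
\E\big[2^{-D_t}e^{\rho_t/2}\,\big|\,\mathcal H_t\big]=(1-\rho_t/2)e^{\rho_t/2}\le1.
\]
The factors of $Y$ with index greater than $t$ are $\mathcal H_t$-measurable. Removing the factors in increasing order of $t$, we get $\E Y\le1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\E\exp\Big(\sum_t\Big(\frac{\rho_t}{4}-\frac{q_{t-1}(R)}{2}\Big)\Big)=\E\sqrt{XY}\le1.
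\end{equation}

Let $\mathcal A_R$ be the event that $|K_{t_0}(R)|\ge\ell s$ and $q_t(R)<q$ for all $t_0\le t<t_0+m$. The set $K_t(R)$ grows with $t$, so on this event $\rho_t\ge\ell(s-1)/n\ge\ell s/(2n)$. Every summand in~\eqref{eq:cs} is then at least $\ell s/(16n)$, and therefore $\Prob(\mathcal A_R)\le e^{-m\ell s/(16n)}$.

On $\mathcal A$, there are $\ell$ disjoint large connected subsets of $[t_0]$, and $\mathcal A_R$ holds whenever $R$ contains one vertex from each. So at least $s^\ell$ of the events $\mathcal A_R$ hold. There are at most $(en/\ell)^\ell$ choices of $R$, and the lemma follows from Markov's inequality.
\end{proof}

The second lemma shows that a large component has difficulty avoiding the vertices that are attracted to $R$. A plain union bound over its possible vertex sets would be far too expensive. We compare all the terms of that union bound with a single probability measure, under which only a few of the events can hold at once.

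\begin{lemma}\label{lem:absorb}
Let $t<n$ and $R\subseteq[t]$, and let $b,\mu>0$. Let $Z$ be the number of large components $B$ of $[n]$ with $B\cap R=\emptyset$ and $|B\setminus[t]|\ge b$. Then
\[
\E\big[Z\,\ind\{M\le\mu\}\,\big|\,\F_t\big]\le\frac{\mu}{s}\,e^{-b\,q_t(R)}.
\]
\end{lemma}

\begin{proof}
Fix the bits inside $[t]$, and write $\Prob_t$ for the conditional law and $q=q_t(R)$. For $v>t$, the \emph{link} of $v$ is the collection of bits inside $[t]\cup\{v\}$ whose support contains $v$. Distinct vertices have disjoint links.

Let $\mathcal U_v$ be the event that the component of $[t]\cup\{v\}$ containing $v$ meets $R$. It is an increasing event determined by the link of $v$. Exchanging $v$ and $t+1$ fixes every bit inside $[t]$, so $\Prob_t(\mathcal U_v)=q$. If $B$ is a component of $[n]$ disjoint from $R$, then $\mathcal U_v$ fails for every $v\in B\setminus[t]$. In particular $Z=0$ almost surely if $q=1$. So assume $q<1$, and let $\Prob^*$ be $\Prob_t$ conditioned on the failure of $\mathcal U_v$ for all $v>t$.

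Fix a large set $B$ with $B\cap R=\emptyset$ and $|B\setminus[t]|\ge b$. Let $\mathcal E_B$ be the event that $B$ is a component of $[n]$ and $M\le\mu$. Then
\[
\Prob_t(\mathcal E_B)=(1-q)^{|B\setminus[t]|}\;\Prob_t\big(\mathcal E_B\,\big|\,\mathcal U_v\text{ fails for all }v\in B\setminus[t]\big).
\]

Now take $v>t$ with $v\notin B$. Whether $B$ is connected does not depend on the link of $v$. The events that $B$ is closed and that $M\le\mu$ are decreasing. So, with all other bits fixed, $\mathcal E_B$ is decreasing in the link of $v$. By Harris's inequality, conditioning this link on the failure of $\mathcal U_v$ can only increase the probability of $\mathcal E_B$. The links remain independent of each other and of the remaining bits, so we may do this for each such $v$ in turn. We obtain
\[
\Prob_t(\mathcal E_B)\le e^{-bq}\,\Prob^*(\mathcal E_B).
\]
In any configuration at most $\mu/s$ of the events $\mathcal E_B$ hold, so $\sum_B\Prob^*(\mathcal E_B)\le\mu/s$. Summing over $B$ proves the lemma.
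\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
The event is empty unless $\mu\ge2\ell s$, $n\ge2\ell s$ and $a\le n-\ell s$, so we assume all three. Put
\[
x=\frac{n}{\ell s}\ge2,\qquad y=\frac{a\ell s^2}{64n^2}.
\]
If $y\le2$, the claimed bound is at least $12e^{-2}>1$. So assume $y>2$, which forces $a>2$. Let
\[
m=\lfloor a/2\rfloor\ge a/4,\qquad t_0=n-2m,\qquad q=\frac{\ell s}{8n},\qquad b=\frac{ms}{2n}.
\]
Then $ms/(16n)\ge xy$ and $bq\ge y$.

Let $\tau$ be the first $t$ with $t_0\le t<n-m$ at which some $\ell$-element set $R\subseteq[t_0]$ has $q_t(R)\ge q$. If $\tau$ exists, choose such an $R$ by a fixed rule. Since $\alpha_\ell\ge a$ implies $\nu([t_0])\ge\ell$, Lemma~\ref{lem:attract} gives
\[
\Prob(\alpha_\ell\ge a,\ \tau\text{ does not exist})\le(exe^{-xy})^\ell\le e^{1-y}.
\]
Here we used $x\le e^{(x-1)y}$ and $y>1$.

Call a large component \emph{fair} if it contains at least $b$ of the last $m$ vertices. The law of the partition into components is invariant under permutations. So, in estimating the number of unfair components, we may replace the last $m$ vertices by an independent uniformly random $m$-element set. Given the bits, each large component is then unfair with probability at most $e^{-ms/(8n)}\le e^{-y}$, by~\eqref{eq:sampling}. By Markov's inequality, the probability that more than $N/4$ of them are unfair is at most $4e^{-y}$.

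Suppose that $N\ge2\ell$, that $\tau$ exists, and that at most $N/4$ large components are unfair. At most $\ell$ components meet $R$, so at least $3N/4-\ell\ge\ell/2$ fair components avoid $R$. Each has at least $b$ vertices outside $[\tau]$. The event that $\tau=t$ and that a given set $R$ is chosen belongs to $\F_t$. So Lemma~\ref{lem:absorb} and Markov's inequality show that all this happens together with $M\le\mu$ with probability at most $(2\mu/(\ell s))e^{-y}$.

Adding the three bounds, and using $e+4\le4\mu/(\ell s)$, gives the result.
\end{proof}

One consequence is that, as the vertices arrive, large components coexist only during a single window.

\begin{corollary}\label{cor:window}
Let $n\ge2$. With probability at least $1-1/n$, all the times $t\le n$ at which $[t]$ has two large components lie in one interval of length $320(n/s)^2\log n$.
\end{corollary}

\begin{proof}
Let $\sigma$ be the first $t$ with $\nu([t])\ge1$, and put $a=320(n/s)^2\log n$. Apply Proposition~\ref{prop:old} to the system restricted to $[t]$, with $\ell=1$ and $\mu=t$. The probability that $[t]$ has two large components and $t\ge\sigma+a$ is at most $3n^{-4}$. Now sum over $t$.
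\end{proof}

\section{Uniqueness of the giant and the exponent $2/3$}

It remains to deal with the case where $n$ lies inside this window. We prove the following theorem, which implies parts (a) and (b) of Theorem~\ref{thm:main}. Indeed, for the system of Lemma~\ref{lem:reduction}(3), the event $L_r\ge s$ implies that at least $r$ components have size at least $s$, and we may average over the edges disjoint from $W$.

\begin{theorem}\label{thm:system}
Consider any cohesion system on $[n]$ with $n\ge2$, and let $N_s$ be the number of components of $[n]$ with at least $s$ vertices.
\begin{enumerate}
\item[(a)] For $0<\varepsilon\le1/2$, we have $\Prob(N_{\varepsilon n}\ge2)\le C\log(1/\varepsilon)/\log n$.
\item[(b)] For every integer $r\ge1$ and every $\lambda\ge1$, we have $\Prob(N_{\lambda(n/r)^{2/3}}\ge r)\le1/r+C\lambda^{-3/4}$.
\end{enumerate}
\end{theorem}

We first prove three lemmas about deleting the largest components. We then deduce the theorem, and end with examples showing that its hypotheses and its exponent cannot be improved.

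For disjoint nonempty sets $B,B'\subseteq[n]$, say that $B$ \emph{precedes} $B'$ if $|B|>|B'|$, or if $|B|=|B'|$ and $\min B<\min B'$. When $[n]$ has at least $h$ components, let $A_h$ be the union of the first $h$ in this order. The event $\{A_h=A\}$ includes the requirement that $A_h$ is defined.

\begin{lemma}\label{lem:delete}
Fix $h\ge1$, $A\subseteq[n]$ and $0\le t\le n$. Let $\mathcal D$ be a decreasing event, and let $\mathcal U$ be an increasing event determined by the bits inside $[n]\setminus A$. Then
\[
\Prob(A_h=A,\ \mathcal D,\ \mathcal U\mid\F_t)\le\Prob(A_h=A,\ \mathcal D\mid\F_t)\;\Prob(\mathcal U\mid\F_t).
\]
\end{lemma}

\begin{proof}
We have $A_h=A$ if and only if the following three conditions hold:
\begin{enumerate}
\item $A$ has exactly $h$ components;
\item $A$ is closed;
\item no connected subset of $[n]\setminus A$ precedes the last component of $A$.
\end{enumerate}
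Fix the bits inside $[t]$ and the bits inside $A$. This determines the components of $A$, and the second and third conditions are then decreasing in the remaining bits. Supports are nonempty, so no bit is inside both $A$ and its complement. The conditional probability of $\mathcal U$ is therefore still $\Prob(\mathcal U\mid\F_t)$. Apply Harris's inequality to the remaining bits, and average over the bits inside $A$ given $\F_t$.
\end{proof}

In the next two lemmas, $s\ge2$ is fixed and the notation is that of Section~\ref{sec:age}.

\begin{lemma}\label{lem:scales}
For all integers $1\le m'\le m\le n$,
\[
\Prob\big(N\ge2,\ \alpha_1<m,\ |A_1\setminus[n-m]|\ge m'\big)\le\Prob(m'\le\alpha_1<m).
\]
\end{lemma}

\begin{proof}
Put $t=n-m$, and consider a set $A$ with $|A\setminus[t]|\ge m'$. If $A_1=A$ and $N\ge2$, then the increasing event $\mathcal U_A=\{\nu([n]\setminus A)\ge1\}$ holds. Some permutation fixing $[t]$ pointwise maps $[n]\setminus A$ into $[n-m']$. Hence
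\[
\Prob(\mathcal U_A\mid\F_t)\le\Prob(\alpha_1\ge m'\mid\F_t).
\]
Apply Lemma~\ref{lem:delete} with $\mathcal D$ the whole space, and sum over $A$. This gives
\[
\Prob\big(N\ge2,\ |A_1\setminus[t]|\ge m'\,\big|\,\F_t\big)\le\Prob(\alpha_1\ge m'\mid\F_t).
\]
The event $\{\alpha_1<m\}=\{\nu([t])=0\}$ belongs to $\F_t$. Multiply by its indicator and take expectations.
\end{proof}

\begin{lemma}\label{lem:young}
For all positive integers $h,j,\ell$,
\[
\Prob(N\ge h+j\ell,\ \alpha_\ell<|A_h|)\le\frac1{j+1}.
\]
\end{lemma}

\begin{proof}
If $A_h=A$ and $N\ge h+j\ell$, then $\nu([n]\setminus A)\ge j\ell$. Disjoint connected sets are certified by disjoint collections of bits. So $j-1$ applications of the van den Berg--Kesten inequality, followed by symmetry, give
\[
\Prob\big(\nu([n]\setminus A)\ge j\ell\big)\le\Prob\big(\nu([n]\setminus A)\ge\ell\big)^j=\Prob(\alpha_\ell\ge|A|)^j.
\]
Apply Lemma~\ref{lem:delete} with $t=0$ and $\mathcal D=\{\alpha_\ell<|A|\}$. The probability in the statement is then at most
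\[
\sum_A\Prob(A_h=A,\ \alpha_\ell<|A|)\;\Prob(\alpha_\ell\ge|A|)^j.
\]
Let $\beta_1,\dots,\beta_j$ be independent copies of $\alpha_\ell$, independent of the system. The sum is the probability that $A_h$ is defined and $\alpha_\ell<|A_h|\le\min_i\beta_i$. On this event, $\alpha_\ell$ is strictly the smallest of $j+1$ independent and identically distributed variables. That has probability at most $1/(j+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:system}(a)]
We may assume $\varepsilon\ge n^{-1/8}$, as otherwise the bound is trivial for $C\ge8$. Then $n\ge2^8$ and $s=\varepsilon n\ge2$. Put
\[
J=\Big\lfloor\frac{\log n}{4\log(1/\varepsilon)}\Big\rfloor\ge\frac{\log n}{8\log(1/\varepsilon)},\qquad m_i=\lceil n(\varepsilon/2)^i\rceil.
\]
Since $\varepsilon/2\ge\varepsilon^2$, we have $m_i\ge\sqrt n$ for $0\le i\le J$.

Fix $0\le i<J$. By Proposition~\ref{prop:old} with $\ell=1$ and $\mu=n$,
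\[
\Prob(N\ge2,\ \alpha_1\ge m_i)\le6\varepsilon^{-1}e^{-\varepsilon^2m_i/64}.
\]
An integer smaller than $m_{i+1}$ is smaller than $\varepsilon m_i/2$, and there are at most $\varepsilon^{-1}$ large components. So, by symmetry and~\eqref{eq:sampling}, the probability that some large component has fewer than $m_{i+1}$ of the last $m_i$ vertices is at most $\varepsilon^{-1}e^{-\varepsilon m_i/8}$. Lemma~\ref{lem:scales} covers the rest of the event $\{N\ge2\}$, and we obtain
\[
\Prob(N\ge2)\le7n^{1/8}e^{-n^{1/4}/64}+\Prob(m_{i+1}\le\alpha_1<m_i).
\]
The $J$ events on the right are disjoint, so one of them has probability at most $1/J$. The first term is at most $C/\log n$, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:system}(b)]
We first show that, for $s\ge2$ and all positive integers $j$ and $\ell$,
\begin{equation}\label{eq:kappa}
\Prob\big(N\ge(j+1)\ell\big)\le\frac1{j+1}+\frac C\kappa,\qquad\text{where }\kappa=\frac{\ell s^{3/2}}{n}.
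\end{equation}
We may assume $\kappa\ge4$. Let $K$ be an even integer with $\kappa/2\le K\le\kappa$. We distinguish two cases, according to whether $\alpha_\ell\ge M/(2K)$.

If $N\ge2\ell$, then $2^u\ell s\le M<2^{u+1}\ell s$ for some integer $u\ge1$. Apply Proposition~\ref{prop:old} with $\mu=2^{u+1}\ell s$ and $a=2^u\ell s/(2K)$, and sum over $u$. Using $e^{-z}\le2/z^2$, we get
\[
\Prob\Big(N\ge2\ell,\ \alpha_\ell\ge\frac M{2K}\Big)\le\sum_{u\ge1}12\cdot2^u\exp\Big(-\frac{2^u\kappa}{128}\Big)\le\frac C{\kappa^2}.
\]

Now suppose that $N\ge(j+1)\ell$ and $\alpha_\ell<M/(2K)$. Note that $|A_h|\ge hM/N$ whenever $h\le N$. If $N\le K\ell$, then $|A_\ell|\ge M/K>\alpha_\ell$. By Lemma~\ref{lem:young} with $h=\ell$, this case has probability at most $1/(j+1)$.

Otherwise, $K^i\ell<N\le K^{i+1}\ell$ for some $i\ge1$. Taking $h=K^i\ell/2$, we have
\[
N\ge h+(K^i/2)\ell\qquad\text{and}\qquad|A_h|\ge M/(2K)>\alpha_\ell.
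\]
By Lemma~\ref{lem:young}, this has probability at most $2/K^i$. The sum over $i\ge1$ is at most $C/\kappa$, which proves~\eqref{eq:kappa}.

For the theorem we may assume $2\le r\le n$ and $\lambda\ge4$, so that $s=\lambda(n/r)^{2/3}\ge2$. Put
\[
d=\min\big(r,\lfloor\lambda^{3/4}\rfloor\big)\ge2,\qquad\ell=\lfloor r/d\rfloor\ge r/(2d).
\]
Then $r\ge d\ell$, $\kappa=\ell\lambda^{3/2}/r\ge\lambda^{3/4}/2$, and $1/d\le1/r+2\lambda^{-3/4}$. Apply~\eqref{eq:kappa} with $j=d-1$.
\end{proof}

The matching lower bound is a classical computation with tree components, going back to~\cite{ER}. We include the proof in Appendix~\ref{app:sharp} in order to have it uniformly in $r$.

\begin{prop}\label{prop:sharp}
There is an absolute constant $\delta_0>0$ with the following property. If $0<\delta\le\delta_0$ and $\delta(n/r)^{2/3}\ge2$, then the connected components of $G(n,1/n)$ satisfy
\[
\Prob\big(L_r\ge\delta(n/r)^{2/3}\big)\ge1-C\delta^{3/2}/r.
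\]
\end{prop}

The next two examples show that Theorem~\ref{thm:main}(a) needs both axioms.

\begin{example}
Here is an excisive scheme that splits noise. Suppose that the order of a simple graph is a power of four, and that each degree parity is shared by at least a third of the vertices. Then take the two parity classes as its parts. Give every other graph a single part containing all its vertices.

This scheme is non-overlapping and invariant under isomorphism. It is excisive because the size of such a parity class is never a power of four. In $G(n,1/2)$, the vector of degree parities is uniform among the vectors of even weight. So $L_2\ge n/3$ with high probability when $n$ runs through the powers of four.
\end{example}

\begin{example}
Here is a functorial scheme that splits noise. Relate two vertices if some edge contains both or neither of them, and take as parts the classes of the equivalence relation that this generates. Morphisms are injective, so they preserve the relation, and the scheme is functorial.

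For even $n$, include each set of $n/2$ vertices as an edge with probability $1/\binom n{n/2}$. With probability tending to $1/e$ there is exactly one edge, and then $L_2=n/2$.
\end{example}

\section{Overlapping clustering schemes and block models}

An overlapping scheme can have many giant parts. For instance, the scheme whose parts are the closed neighbourhoods of vertices is excisive and functorial, and it finds $n$ parts of linear size in $G(n,1/2)$. These parts overlap heavily, however, and do not suggest any division of the graph. This is why part (c) of Theorem~\ref{thm:main} is stated in terms of splitting. To prove it, we pass to a smaller block that misses the overlap.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $2\le n'\le n$, and let $W'$ be a uniformly random $n'$-element subset of $W$, independent of $G$. For each value of $W'$, apply Lemma~\ref{lem:reduction}(2) to the block $W'$ and the family
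\[
\mathbf S=\{S\subseteq V:|S\cap W|\ge\varepsilon n\}.
\]
Let $N'$ be the number of components of the resulting system with at least $s'=\varepsilon n'/2$ vertices.

Suppose that $W$ is $(\varepsilon n,k)$-split. Looking only at $G$, choose two classes witnessing this, with unions $X$ and $Y$. Also choose a part $A$ from the first class and a part $B$ from the second. Except with probability at most $kn'/n+2e^{-\varepsilon n'/8}$, the set $W'$ misses $X\cap Y$, and both $A\cap W'$ and $B\cap W'$ have at least $s'$ vertices. Assume that this is the case.

Every community in $\mathbf S$ lies in a part that belongs to $\mathbf S$, and so lies in $X$ or in $Y$. Thus every cohesive set lies in one of the disjoint sets $X\cap W'$ and $Y\cap W'$. The sets $A\cap W'$ and $B\cap W'$ are cohesive, so they lie in different components, and $N'\ge2$. We have shown that
\begin{equation}\label{eq:split}
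\Prob\big(W\text{ is }(\varepsilon n,k)\text{-split}\big)\le\frac{kn'}n+2e^{-\varepsilon n'/8}+\Prob(N'\ge2).
\end{equation}

For the first bound, put $z=n/k$. We may assume $\varepsilon\ge z^{-1/4}$, and then $z\ge16$. Take $n'=\lfloor\sqrt z\rfloor$, so that $n'\ge\sqrt z/2\ge z^{1/4}$. The first two terms of~\eqref{eq:split} add up to at most
\[
z^{-1/2}+2e^{-z^{1/4}/16}\le C/\log z.
\]
By Theorem~\ref{thm:system}(a), the third is at most $C\log(2/\varepsilon)/\log n'$, which is at most a constant times $\log(1/\varepsilon)/\log z$.

For the second bound, we may assume $\lambda\ge10$. The hypothesis says that $\varepsilon\ge\lambda z^{-1/3}$, so $z\ge\lambda^3$. Take $n'=\lfloor z\lambda^{-3/5}\rfloor\ge z\lambda^{-3/5}/2$. Then
\[
\frac{kn'}{n}\le\lambda^{-3/5}\qquad\text{and}\qquad s'\ge\tfrac13\lambda^{4/5}(n')^{2/3}.
\]
The second term of~\eqref{eq:split} is therefore at most $2e^{-\lambda^{4/5}/12}$. By Theorem~\ref{thm:system}(b) with $r=2$, the third is at most $1/2+C\lambda^{-3/5}$.
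\end{proof}

When overlaps are small, we recover uniqueness in the usual sense.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that distinct parts always share at most $d$ vertices, where $1\le d<n$. Then
\[
\Prob(L_2\ge\varepsilon n)\le C\,\frac{\log(1/\varepsilon)}{\log(n/d)}.
\]
\end{corollary}

\begin{proof}
We may assume $d\le\varepsilon^4n$. Put $r=\lceil2/\varepsilon\rceil\le5/(2\varepsilon)$. If $r$ parts each had at least $\varepsilon n$ vertices in $W$, they would cover at least $r\varepsilon n-r^2d/2>n$ vertices of $W$. So there are fewer than $2/\varepsilon$ such parts.

If there are at least two, separating one of them from the others shows that $W$ is $(\varepsilon n,k)$-split with $k=2d/\varepsilon\le\sqrt{nd}$. Now apply Theorem~\ref{thm:main}(c).
\end{proof}

Finally, we record what the theorem says about block models. The blocks may have any sizes, and the edge probabilities are unrestricted.

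\begin{corollary}\label{cor:sbm}
Let $G$ be a random graph with independent edges on $n\ge2$ vertices, whose vertex set is a union of $b$ blocks. Let $\Clust$ be non-overlapping, excisive and functorial, and let $0<\varepsilon\le1/2$. The probability that $\Clust(G)$ has more than $b$ parts of size at least $\varepsilon n$ is at most $Cb\log(b/\varepsilon)/\log n$.
\end{corollary}

\begin{proof}
We may assume $b/\varepsilon\le\sqrt n$. Each part of size at least $\varepsilon n$ has at least $\varepsilon n/b$ vertices in some block. If there are more than $b$ such parts, then two of them use the same block $W$. This block has $|W|\ge\sqrt n$ and $L_2\ge(\varepsilon/b)|W|$. Apply Theorem~\ref{thm:main}(a) to each block with at least $\sqrt n$ vertices.
\end{proof}

\section{Open problems}

We conjecture that the term $1/r$ in Theorem~\ref{thm:main}(b) is unnecessary for $r\ge2$, so that $L_2/n^{2/3}$ is tight uniformly over all schemes and all edge probabilities. A first step would be to replace the rate $1/\log n$ in part (a) by a negative power of $n$. In our proofs, both losses come from the possibility that the law of the age is spread over many scales.

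For overlapping schemes, we do not know whether the factor $k^{1/3}$ in Theorem~\ref{thm:main}(c) is optimal. Nor do we know whether the probability of a split tends to zero when $k$ is a small constant multiple of $\varepsilon^2n$, the overlap of two independent random sets of size $\varepsilon n$.

Our guarantee is one-sided: a scheme will not divide a block, but it may merge different blocks. It would be interesting to know for which families of block models a single excisive and functorial scheme can keep the blocks apart.

\appendix

\section{Probabilistic inequalities}\label{app:tools}

Consider finitely many independent bits, not necessarily identically distributed. An event is \emph{increasing} if changing bits from $0$ to $1$ cannot destroy it, and \emph{decreasing} if its complement is increasing.

\paragraph*{Harris's inequality~\cite{Harris}.}
If $\mathcal A$ and $\mathcal B$ are both increasing or both decreasing, then $\Prob(\mathcal A\cap\mathcal B)\ge\Prob(\mathcal A)\Prob(\mathcal B)$. If one is increasing and the other decreasing, the reverse inequality holds.

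\paragraph*{The van den Berg--Kesten inequality~\cite{BK}.}
Let $\mathcal A$ and $\mathcal B$ be increasing. The probability that there are two disjoint collections of bits, whose values force $\mathcal A$ and $\mathcal B$ respectively, is at most $\Prob(\mathcal A)\Prob(\mathcal B)$.

\paragraph*{Sampling without replacement~\cite[Theorems 2.1 and 2.10]{JLR}.}
If $B\subseteq[n]$ has at least $s$ elements and $U$ is a uniformly random $m$-element subset of $[n]$, then
\begin{equation}\label{eq:sampling}
\Prob\Big(|B\cap U|\le\frac{ms}{2n}\Big)\le e^{-ms/(8n)}.
\end{equation}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Take $\delta_0\le1/4$ and put $s=\delta(n/r)^{2/3}$, so that $2s\le n^{2/3}/2$. Let $X_k$ be the number of components of $G(n,1/n)$ that are trees on $k$ vertices, and let $X=\sum_{s\le k\le2s}X_k$. By Cayley's formula,
\[
\E X_k=\binom nk k^{k-2}n^{-(k-1)}(1-1/n)^{k(n-k)+\binom k2-(k-1)}.
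\]
The last exponent is at most $kn-k^2/2$. Using $\log(1-x)\ge-x-x^2$ for $0\le x\le1/2$, we find that for $s\le k\le2s$,
\[
\E X_k\ge\frac{nk^{k-2}}{k!}\exp\Big(-\frac{k^2}{2n}-\frac{k^3}{n^2}\Big)\exp\Big(-k+\frac{k^2}{2n}-\frac kn\Big)\ge cnk^{-5/2},
\]
by Stirling's formula. Hence $\E X\ge cns^{-3/2}=cr\delta^{-3/2}$.

For two disjoint sets of sizes $k$ and $l$, the probability that both are tree components is $(1-1/n)^{-kl}$ times the product of their separate probabilities. The number of ordered pairs of such sets is
\[
\binom nk\binom{n-k}l\le\binom nk\binom nl(1-k/n)^l\le\binom nk\binom nl(1-1/n)^{kl}.
\]
It follows that $\E[X(X-1)]\le(\E X)^2$, so the variance of $X$ is at most $\E X$. If $\delta_0$ is small enough, then $\E X\ge2r$, and Chebyshev's inequality gives
\[
\Prob(L_r<s)\le\Prob(X<r)\le\frac4{\E X}\le\frac{C\delta^{3/2}}r.
\]
This proves the proposition. \qed

\end{document}
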